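# Nonparametric Identification and Estimation Beyond the Censoring Point in Short Panels With Light-Tailed Errors

Claude

*Autonomous unpublished manuscript*

This article studies what two or more censored observations on each unit reveal about the latent outcome. Each latent outcome is an unobserved location plus an independent error of unknown distribution. In the leading case, the locations are unknown increasing bi-Lipschitz functions of an individual effect, plus bounded terms with arbitrary dependence. The effect and the errors have tails of order at most $\exp(-c|z|^p)$ for some $p>1$, and upper tails of order at least $\exp(-Cz^p)$. No distribution needs to be smooth. We show that the entire latent distribution is identified, however heavy the censoring. The latent mean and all higher moments can be estimated at a polynomial rate. The exponent, which we do not compute, necessarily depends on the constants defining the model. The latent median is much harder to estimate. Under bounds on the latent density, and when those constants are large enough, its exact minimax rate is $(\log n)^{-(1-1/(2p))}$.

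KEY WORDS: Censored regression; Deconvolution; Minimax rate; Panel data; Unobserved heterogeneity.

## 1. INTRODUCTION

The censored location-scale model of Chen, Dahl, and Khan (2005) is

$$y_i=\max\big(\mu(\mathbf x_i)+\sigma(\mathbf x_i)\epsilon_i,\,0\big),\tag{1}$$

where $\epsilon_i$ has median 0 and is independent of $\mathbf x_i$. Those authors recovered $\mu$ where it is negative, provided that it is nonnegative with positive probability. They were motivated by heavily censored data, and by the question of what would happen if a constraint were lifted.

Both motives call for more than (1) delivers. Very heavy censoring violates the identification condition. The average outcome without the constraint depends on the lower tail of $\epsilon_i$, which is never observed when $\mu/\sigma$ is bounded.

In this article we show that a second censored observation on each unit can replace both the identification condition and the location-scale form. The model is

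$$y_{it}^*=m_{it}+v_{it},\qquad y_{it}=\max(y_{it}^*,0),\qquad t=1,\dots,T,\tag{2}$$

with $T\ge2$ fixed. Given $\mathbf x_i$, the errors $v_{it}$ are independent of each other and of the unobserved locations $m_{it}$. Their distributions are unknown and may vary with $t$ and $\mathbf x_i$. The leading case is

$$m_{it}=\psi_t(\mathbf x_i,\eta_i)+w_{it}.\tag{3}$$

Here $\psi_t$ is unknown and increasing in the effect $\eta_i$, with slopes bounded above and away from 0. The $w_{it}$ are bounded and may depend in any way on $\eta_i$ and on each other. The locations can therefore have a $T$-dimensional density, and no exact factor structure is imposed. We do require the effect and the errors to have tails of order at most $\exp(-c|z|^p)$, $p>1$, and upper tails of order at least $\exp(-Cz^p)$.

Under these conditions, and more general ones given in Section 2, we obtain three results.

- The conditional distribution of the latent vector is identified, although its decomposition (2) need not be.
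- Its moments can be estimated at a polynomial rate in the number of units $n$, given Hölder continuity in the regressors.
- Under bounds on the latent density, its marginal distribution functions and medians can be estimated at the rate $(\log n)^{-(1-1/(2p))}$. No estimator does better once the constants defining the model are large enough.

The last two results reverse a familiar ranking. Since Powell (1984), the median has been preferred in censored regression because it is unaffected by the censored tail. Beyond the censoring point, the mean is by far the easier parameter in this model.

Censored models have been studied from several related directions. Van Keilegom and Akritas (1999) and Lewbel and Linton (2002) used a common error distribution to carry information between regressor values. For censored or truncated panels, Honoré (1992), Chen and Khan (2008), and Chen (2010) estimated regression coefficients or functions in the presence of fixed effects. Khan, Ponomareva, and Tamer (2016), Botosaru and Muris (2022), and Chesher, Rosen, and Zhang (2026) characterized or bounded coefficients and counterfactual parameters. These panel results need no tail conditions like ours, but they do not recover the whole latent distribution.

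Without censoring, repeated measurements identify latent components in linear models (Kotlarski 1967; Bonhomme and Robin 2010) and in nonlinear ones (Schennach and Hu 2013; Gassiat, Le Corff, and Lehéricy 2022). Those arguments start from the distribution of the uncensored vector, which is our unknown. Hu and Schennach (2008) allowed general measurements, but required three conditionally independent ones and completeness conditions. To our knowledge, no convergence rate was previously available for the latent distribution in (2) with nonparametric errors, even for a single additive effect.

Our proof draws on three earlier ideas. The first is identification at infinity (Chamberlain 1986), with an outcome rather than a regressor tending to infinity, as in D'Haultfœuille and Maurel (2013). The second, from Gassiat et al. (2022), is that dependence among the signal coordinates prevents their transform from imitating the zeros of the noise transform. The third is the use of zeros of transforms to prove uniqueness from a half-line, as in Ostrovskii's extension of the Titchmarsh convolution theorem (see Ostrovskii and Ulanovskii 1993; Gergün, Ostrovskii, and Ulanovskii 2002). Lemma 1 is a quantitative relative of that theorem, for two different convolution kernels.

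Section 2 proves identification, together with a stability bound. Section 3 defines the estimator and gives upper and lower bounds on rates. Section 4 verifies the assumptions for (3), and Section 5 concludes. The remaining proofs are in the Appendix.

## 2. IDENTIFICATION OF THE LATENT DISTRIBUTION

We condition on $\mathbf x_i=\mathbf x$ and drop the subscript $i$. A *structure* is a joint distribution for the unobserved components in (2). Let $\|\cdot\|$ be the maximum norm, $I[\cdot]$ the indicator function, $\mathbf e_j$ the $j$th unit vector, and $O=(0,\infty)^T$. Fix $p>1$, $q=p/(p-1)$, and $B\ge1$. Our assumptions are as follows.

- **I1.** $\mathbf m=\mathbf m^1+\dots+\mathbf m^K$ with $K\le B$, and $\mathbf m^1,\dots,\mathbf m^K,v_1,\dots,v_T$ are mutually independent.

- **I2.** For all $k$ and $j$, any two points $\mathbf a,\mathbf a'$ in the support of $\mathbf m^k$ satisfy
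$$|a_j-a_j'|\le B\Big(1+\max_{t\ne j}|a_t-a_t'|\Big).$$

- **I3.** Each variable $Z$ among the $m_t^k$ and $v_t$ satisfies
$$\log Ee^{sZ}\le B(1+|s|^q),\qquad s\in\mathbb R,\tag{4}$$
and each $Z=v_t$ also satisfies
$$\log Ee^{sZ}\ge s^q/B-B,\qquad s\ge0.\tag{5}$$

- **I4.** For every $j$ and $R\ge B$, there is $\theta\in[0,R]^T$ with $\theta_j=0$ such that
$$E\big(e^{\theta'\mathbf y}I[\mathbf y\notin O]\big)\le e^{-R^q/B}\,E\big(e^{\theta'\mathbf y}I[\mathbf y\in O]\big).\tag{6}$$

The main case is $K=1$. Assumption I2 then says that the other periods' locations determine the location in period $j$ up to a bounded amount. The tail conditions of Section 1 imply (4) and (5), and Gaussian-type tails correspond to $p=q=2$. Assumption I4 involves only observables. It says that censoring becomes rare when units are weighted toward large outcomes in the other periods.

Let $H(\mathbf z)=P(y_t>z_t\text{ for all }t)$ be the observed survivor function. Let $\nu$ be the $T$-fold product of the measure having unit atoms at $-1$ and $0$ and density $e^{-z}$ on $(0,\infty)$. We compare observed distributions by

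$$\Delta(H,\tilde H)=\int|H-\tilde H|\,d\nu .$$

For $\zeta\in\mathbb C^T$, write $M(\zeta)=Ee^{\zeta'\mathbf y^*}$.

**Theorem 1 (Identification and stability).** There are $\gamma,\delta_0\in(0,1)$, depending only on $T,q,B$, with the following property. Suppose that one structure satisfies I1–I4 and that a second, marked by tildes, satisfies I1–I3. If $0<\delta\le\delta_0$ and $\Delta(H,\tilde H)\le\delta$, then

$$|M(\zeta)-\tilde M(\zeta)|\le\delta^{\gamma}\qquad\text{for }\|\zeta\|\le\gamma\,(\log 1/\delta)^{1/q}.\tag{7}$$

In particular, if the two structures give the same distribution of $\mathbf y$, then they give the same distribution of $\mathbf y^*$.

The proof uses two tools. The first is a kernel. For every $p>1$ there is a nonzero entire function $\phi$ with

$$|\phi(z)|\le C\exp\big(-c|\mathrm{Re}\,z|^p+C|\mathrm{Im}\,z|^p\big)\tag{8}$$

for some $c,C>0$. This is the nontriviality of the space $S_{1/p}^{1-1/p}$ (Gel'fand and Shilov 1968, chap. IV). Symmetrize and normalize $\phi(z)\overline{\phi(\bar z)}$, and convolve it with the density proportional to $e^{-|z|^p}$. The result is a positive even density $\phi_p$ that is entire and satisfies (8), (4), and (5) with suitable constants. Shifting the contour shows that its Fourier transform obeys $|\hat\phi_p(\xi)|\le Ce^{-c|\xi|^q}$.

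The second tool is proved in the Appendix.

**Lemma 1.** For $q>1$ and $A\ge1$ there is $\varepsilon\in(0,1)$ with the following property. Let $L\ge N\ge1/\varepsilon$. Let $f_1,f_2,g,h$ be holomorphic on the unit disc and, writing $u=\mathrm{Re}\,z$, suppose that

(a) $\log|f_l(z)|\le N(A|u|^q+\varepsilon)$ and $\log|f_l(1/2)|\ge N/A$ for $l=1,2$;

(b) $\log|g(z)|\le\max_l\log|f_l(z)|+N(A|u|^q+\varepsilon)$, and $\log|g(z)|\le\varepsilon N$ when $u\ge0$;

(c) $\log|h(z)|\le\varepsilon N$ and $\log|h(0)|\ge-\varepsilon N$;

(d) $|g(z)h(z)|\le e^{-L}$ whenever $\min_l|f_l(z)|\le e^{-AL}$.

Then $|g(z)|\le e^{-\varepsilon N}$ for $|z|\le\varepsilon$.

*Proof of Theorem 1.* The constants $c,C>0$ depend only on $T,q,B$. In particular, they do not depend on the small numbers $\kappa$ and $\rho$ introduced below. We choose $\kappa$ first, then $\rho$, and take $\delta$ small last. Let $V_t$ and $G_k$ be the moment generating functions of $v_t$ and $\mathbf m^k$.

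*Step 1: Observable transforms.* Put $M^0(\zeta)=Ee^{\zeta'\mathbf y}$ and $M^+(\zeta)=E(e^{\zeta'\mathbf y}I[\mathbf y\in O])$. For $y\ge0$,

$$e^{sy}=I[y>-1]+\int_0^\infty se^{sz}I[y>z]\,dz,$$

and replacing $-1$ by $0$ gives $e^{sy}I[y>0]$. Thus $M^0$ and $M^+$ are $\nu$-integrals of $H$, with weights bounded by $a^T\exp(a\sum_t z_t^+)$, where $a=1+\|\zeta\|$ and $z^+=\max(z,0)$.

Markov's inequality and (4) give $H(\mathbf z)\exp(2a\sum_tz_t^+)\le e^{Ca^q}$, and likewise for $\tilde H$. By the Cauchy–Schwarz inequality, each transform differs between the structures by at most $\delta^{1/2}e^{Ca^q}$. Set $R=r(\log1/\delta)^{1/q}$ with $r$ a small constant. Then

$$|M^0-\tilde M^0|\le e^{-R^q},\qquad|M^+-\tilde M^+|\le e^{-R^q}\qquad\text{for }\|\zeta\|\le2R.\tag{9}$$

*Step 2: A region where censoring is negligible.* Let $G$ be any of $M$, $G_k$, $V_t$, viewed as a function on $\mathbb C^T$. On $[-3R,3R]^T$, $\log G$ is convex and $|\log G|\le CR^q$. It is therefore $CR^{q-1}$-Lipschitz on $[-2R,2R]^T$. For $\theta\in[0,R]^T$ and $\|\mathrm{Re}\,\zeta\|\le R$, this gives, in both structures,

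$$|G(\theta+\zeta)|\le G(\theta)\exp\big(CR^{q-1}\|\mathrm{Re}\,\zeta\|\big).\tag{10}$$

Fix $j$, and take $\theta$ from I4. Because $M^0(\theta)\ge1$, we have $M^+(\theta)\ge1/2$. Because $\theta'\mathbf y^*\le\theta'\mathbf y$, (6) and (9) show that in both structures

$$E\big(e^{\theta'\mathbf y^*}I[\mathbf y^*\notin O]\big)\le5e^{-R^q/B}M^+(\theta).$$

Hence $M(\theta)$ and $\tilde M(\theta)$ are within a factor of 2 of $M^+(\theta)$. Split $M(\theta+\zeta)$ and $\tilde M(\theta+\zeta)$ into integrals over $O$ and its complement. Use (9) on $O$, and the Cauchy–Schwarz inequality with (10) on the complement. For small $\kappa\le1/3$ we obtain

$$|M(\theta+\zeta)-\tilde M(\theta+\zeta)|\le M(\theta)\,e^{-R^q/(3B)},\qquad\|\zeta\|\le\kappa R.\tag{11}$$

*Step 3: The error transforms are small in nearly the same places.* We claim that $\kappa$ can be fixed so that the following holds for every small $\rho\le\kappa$, with $N=(\rho R)^q$. There is an entire function $h$ such that, for $|s|\le\rho R$,

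$$|h(s)|\le e^{C\rho^{1/2}N},\qquad|h(0)|\ge e^{-C\rho^{1/2}N},\tag{12}$$

and such that, if also $|h(s)|\ge e^{-\kappa R^q}$, then

$$\min\big(|V_j(s)|,|\tilde V_j(s)|\big)\le e^{-R^q}\ \Longrightarrow\ \max\big(|V_j(s)|,|\tilde V_j(s)|\big)\le e^{-\kappa R^q}.\tag{13}$$

Consider one component $\mathbf Z=\mathbf m^k$. Let $Q$ be its distribution reweighted by $e^{\theta'\mathbf Z}/G_k(\theta)$, and put $\tau=\rho^{1/(2q)}$. By (10) and Chernoff's bound, $Q(\|\mathbf Z\|\le CR^{q-1})\ge1/2$. Covering this set by cubes of side $\tau$, we find a support point $\mathbf a$ with

$$\|\mathbf a\|\le CR^{q-1},\qquad Q(\|\mathbf Z-\mathbf a\|\le\tau)\ge c(\tau/R^{q-1})^T.$$

Define

$$h_k^0(s)=E_Q\Big[e^{s(Z_j-a_j)}\prod_{t\ne j}\phi_p\big((Z_t-a_t)/\tau\big)\Big].$$

Then $h_k^0(0)\ge c(\tau/R^{q-1})^T$. By I2 and (8), for $|s|\le\rho R$,

$$|h_k^0(s)|\le C\sup_{\ell\ge0}\exp\big(B\rho R(1+\ell)-c(\ell/\tau)^p\big)\le C\exp\big(B\rho R+C\rho^{1/2}N\big).$$

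By Fourier inversion, with $\xi$ ranging over real vectors having $\xi_j=0$,

$$h_k^0(s)=\int\Lambda(\xi)\,e^{-sa_j-\mathrm i\xi'\mathbf a}\,\frac{G_k(\theta+s\mathbf e_j+\mathrm i\xi)}{G_k(\theta)}\,d\xi,\qquad\Lambda(\xi)=\prod_{t\ne j}\frac{\tau\hat\phi_p(\tau\xi_t)}{2\pi}.$$

Let $h_k$ be the same integral restricted to $\|\xi\|\le\kappa R$. By (10), for small $\rho$,

$$|h_k-h_k^0|\le C\exp\big(C\rho R^q-c\rho^{1/2}\kappa^qR^q\big)\le e^{-\rho R^q}.$$

So $h_k$ satisfies (12). Because $\int|\Lambda|\le C$, it also satisfies

$$|h_k(s)|\le e^{C\rho R^q}\max_{\|\xi\|\le\kappa R}|G_k(\theta+s\mathbf e_j+\mathrm i\xi)|/G_k(\theta).\tag{14}$$

Let $h$ be the product of the $h_k$ over the components of both structures. It satisfies (12).

To prove (13), use $\theta_j=0$ to write $M(\theta+\zeta)=M(\theta)V_j(\zeta_j)\Gamma(\zeta)$, where

$$\Gamma(\zeta)=\prod_{t\ne j}\frac{V_t(\theta_t+\zeta_t)}{V_t(\theta_t)}\prod_k\frac{G_k(\theta+\zeta)}{G_k(\theta)}.$$

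Fix $\zeta_j=s$ with $|h(s)|\ge e^{-\kappa R^q}$. Let $\zeta_{-j}$ denote the other coordinates, and let $D$ be the polydisc $\|\zeta_{-j}\|\le\kappa R$. For small $\rho$, every $|h_k(s)|$ is at least $e^{-2\kappa R^q}$. Hence each factor of $\Gamma$ has modulus at least $e^{-3\kappa R^q}$ at some point of $D$. For the $G_k$ this follows from (14), and for the $V_t$ we take the origin.

By (10), each factor is at most $e^{C\kappa R^q}$ in modulus on $3D$. Apply the submean inequality to its log-modulus on the polydisc of radius $2\kappa R$ about the point just found. That polydisc lies between $D$ and $3D$, so the mean of the log-modulus over $D$ is at least $-C\kappa R^q$. Summing over factors gives

$$e^{-C\kappa R^q}\le\max_D|\Gamma|\le e^{C\kappa R^q},$$

and likewise for $\tilde\Gamma$. Evaluating (11) at the two maximizers yields

$$\max\big(|V_j(s)|,|\tilde V_j(s)|\big)\le e^{C\kappa R^q}\Big(\min\big(|V_j(s)|,|\tilde V_j(s)|\big)+e^{-R^q/(3B)}\Big).$$

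This implies (13) for small $\kappa$, which we now fix.

*Step 4: Removing the censoring one period at a time.* Let $\Phi_j(\zeta)$ be the difference between the two structures' values of

$$E\big(e^{\zeta'\mathbf y^*}I[y_t^*>0\text{ for all }t>j]\big).$$

Thus $\Phi_0=M^+-\tilde M^+$ and $\Phi_T=M-\tilde M$. We show by induction that $|\Phi_j|\le e^{-r_jR^q}$ for $\|\zeta\|\le r_jR$, with constants $r_j>0$. For $j=0$ this is (9).

Assume the claim for $j-1$. Take $r_j\le\rho\le r_{j-1}$, fix $\|\zeta_{-j}\|\le r_jR$, and let $\zeta_j=s=\rho Rz$ with $|z|<1$. Because $v_j$ is independent of $m_j$ and of the other periods,

$$\Phi_j=V_j(s)W(s)-\tilde V_j(s)\tilde W(s),$$

where (4) and Hölder's inequality give

$$|W|,\,|\tilde W|\le\exp\big\{C\big(1+N|\mathrm{Re}\,z|^q+(r_jR)^q\big)\big\}.$$

The difference $\Phi_j-\Phi_{j-1}$ involves only the event $y_j^*\le0$. Therefore

$$|\Phi_j|\le1+2\exp\big\{C\big(1+(r_jR)^q\big)\big\}\qquad\text{when }\mathrm{Re}\,z\ge0.$$

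Apply Lemma 1 to $f_1=V_j$, $f_2=\tilde V_j$, $g=\Phi_j$, and $h$, all as functions of $z$, with $L=\kappa R^q/2$. We choose the constants in the following order.

1. Take $A\ge2/\kappa$ large, depending only on $T,q,B$. This determines $\varepsilon$. Condition (a) then follows from I3 for large $R$.
2. Take $\rho$ small, so that $L\ge N$ and (12) gives (c). If $\min_l|f_l|\le e^{-AL}\le e^{-R^q}$, then by (13) either $|h|$ or $\max_l|f_l|$ is at most $e^{-\kappa R^q}$. In both cases $|gh|\le e^{-\kappa R^q+CN}\le e^{-L}$ for small $\rho$, which is (d).
3. Take $r_j$ small, so that the last two displays give (b).

The lemma gives $|\Phi_j|\le\exp(-\varepsilon\rho^qR^q)$ for $|s|\le\varepsilon\rho R$. Reducing $r_j$ completes the induction, and the case $j=T$ is (7). If $H=\tilde H$, letting $\delta\to0$ shows that the characteristic functions of $\mathbf y^*$ coincide. ∎

*Remark 1.* None of (5), I4, and I2 can be dropped. Take $T=q=2$. Let $Z$ be standard normal. Let $\tilde Z$ satisfy (4) and agree with $Z$ in distribution on $(0,\infty)$, but have a different mean. In each of the following pairs the other assumptions hold, the observed distributions agree, and the latent means differ.

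- Without (5), take $\mathbf v=\mathbf 0$, and $\mathbf m=(Z,Z)$ or $(\tilde Z,\tilde Z)$.
- Without I4, take $\mathbf m=\mathbf 0$, $v_2$ standard normal, and $v_1$ distributed as $Z$ or $\tilde Z$.
- Without I2, keep these errors. With probability $1/2$ let $\mathbf m=\mathbf 0$. Otherwise let $\mathbf m$ be $(\eta+\tilde Z,\eta)$ in the first structure and $(\eta+Z,\eta)$ in the second, with $\eta$ standard normal and all variables independent.

*Remark 2.* The error distributions need not be identified, because a bounded independent summand of $v_t$ can be moved into $m_t$. The proof only shows that two candidate error transforms nearly share most of their zeros.

*Remark 3.* With normal errors, identification would follow from analyticity of the latent density. Under I1–I4 the latent distribution may be discrete, or have a discontinuous density.

## 3. ESTIMATION PROCEDURE AND ASYMPTOTIC PROPERTIES

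### 3.1 Estimation Procedure

Let $\mu_t(\mathbf x)$, $\sigma_t(\mathbf x)$, $\mu_t^\circ(\mathbf x)$, and $F_t(\cdot|\mathbf x)$ be the mean, standard deviation, median, and distribution function of $y_{it}^*$ given $\mathbf x_i=\mathbf x$. By Theorem 1, any admissible structure that nearly fits the observed distribution also nearly fits the latent one. This suggests a three-stage procedure, which treats $q$, $B$, and the constants $\beta,d$ of Assumption A3 as known.

*Stage 1. Local Estimation of the Observed Distribution.* Let $\hat H$ be the empirical survivor function of the $\mathbf y_i$ with $\|\mathbf x_i-\mathbf x\|\le b_n$, where $b_n=n^{-1/(2\beta+d)}$. Set $\hat H=0$ if there are none.

*Stage 2. Minimum Distance Fit.* Choose a structure satisfying I1–I3 whose survivor function minimizes $\Delta(\cdot,\hat H)$ to within $1/n$. Because $L^1(\nu)$ is separable, we can take the first such structure in a fixed countable dense list. This makes the choice measurable.

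*Stage 3. Evaluation.* Let $\hat\mu_t$, $\hat\sigma_t$, $\hat\mu_t^\circ$, and $\hat F_t$ be the latent quantities of the fitted structure, using its smallest median. Other moments are estimated in the same way.

### 3.2 Asymptotic Properties

We use the following assumptions.

*Assumption A1* (Identification). The structure at $\mathbf x$ satisfies I1–I4.

*Assumption A2* (Random sampling). The vectors $(\mathbf y_i,\mathbf x_i)$, $i=1,\dots,n$, are independent and identically distributed.

*Assumption A3* (Regressors). For some $d\ge0$ and $\beta\in(0,1]$, we have $P(\|\mathbf x_i-\mathbf x\|\le a)\ge a^d/B$ for $0<a\le1$, and $\Delta\big(H(\cdot|\mathbf x'),H(\cdot|\mathbf x)\big)\le B\|\mathbf x'-\mathbf x\|^\beta$ for all $\mathbf x'$.

*Assumption A4* (Latent density). $F_t(\cdot|\mathbf x)$ has a density that is at most $B(1+|z|)^{-1/2}$ at every $z$, and at least $1/B$ within distance $1/B$ of the median.

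Let $\mathcal M$ be the class of models satisfying A1–A3, and let $\mathcal M^\circ$ be the subclass that also satisfies A4.

**Theorem 2 (Upper bounds).** Let $\gamma$ be as in Theorem 1. There is $C=C(T,q,B,\beta,d)$ such that, for $n\ge2$:

(a) Uniformly over $\mathcal M$,
$$E|\hat\mu_t-\mu_t(\mathbf x)|+E|\hat\sigma_t^2-\sigma_t^2(\mathbf x)|\le Cn^{-\gamma\beta/(2\beta+d)}.$$
The same rate holds for every joint moment of $\mathbf y_i^*$, with $C$ depending on its order.

(b) Uniformly over $\mathcal M^\circ$,
$$E\sup_z|\hat F_t(z)-F_t(z|\mathbf x)|+E|\hat\mu_t^\circ-\mu_t^\circ(\mathbf x)|\le C(\log n)^{-(1-1/(2p))}.$$

**Theorem 3 (Lower bounds).** In the following, infima are over all estimators.

(a) For every $\alpha>0$ there is $B_0=B_0(T,q,\alpha)$ such that, for $B\ge B_0$,
$$\liminf_{n\to\infty}\ n^{\alpha}\,\inf_{\check\mu}\sup_{\mathcal M}E|\check\mu-\mu_t(\mathbf x)|>0.$$

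(b) There is $B_0=B_0(T,q)$ such that, for $B\ge B_0$,
$$\liminf_{n\to\infty}\ (\log n)^{1-1/(2p)}\,\inf_{\check\mu}\sup_{\mathcal M^\circ}E|\check\mu-\mu_t^\circ(\mathbf x)|>0.$$
The same bound holds for estimating $F_t(\cdot|\mathbf x)$ in the supremum norm.

Both parts remain true if the error distribution, suitably chosen, is known and the locations are known to be $m_{it}=\eta_i$.

*Remark 4.* Part (a) shows that the polynomial exponent must deteriorate as $B$ grows. Part (b) makes the rate in Theorem 2(b) exact. For Gaussian-type tails it is $(\log n)^{-3/4}$. Thus the unknown errors, the nonlinear functions $\psi_t$, and the bounded terms $w_{it}$ do not slow the worst-case rate for the median.

## 4. ILLUSTRATION

We now verify I1–I4 for model (3), again suppressing $\mathbf x$.

**Proposition 1.** Let $m_t=\psi_t(\eta)+w_t$, and suppose that for some $b\ge1$:

- $|\psi_t(0)|\le b$, $|w_t|\le b$, and all difference quotients of $\psi_t$ lie in $[1/b,b]$;
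- the $v_t$ are independent of each other and of $(\eta,\mathbf w)$;
- $\eta$ and the $v_t$ satisfy (4) and (5) with $b$ in place of $B$.

Then I1–I4 hold with $B$ depending only on $T,q,b$. The value of $B$ needed for I4 does not depend on the constant in (4) for $\eta$.

The conclusion persists if we add to $\mathbf m$ at most $b$ further independent factors satisfying (4) with constant $b$, each with loadings in $\{0\}\cup[1/b,b]$ of which at least two are nonzero.

*Proof.* Put $m_t^1=\psi_t(\eta)+w_t$, and let each further factor be one more component. Assumptions I1–I3 are immediate.

For I4, take $l\ne j$ and $\theta=R\mathbf e_l$ with $R$ large. Let $Q$ be the distribution reweighted by $e^{Ry_l^*}/M(\theta)$. The components remain independent under $Q$.

By (5) for $\eta$, we have $Ee^{Rm_l^1}\ge e^{cR^q}$. Hence $Q(m_l^1\le cR^{q-1}/2)\le e^{-cR^q/2}$. Outside this event, every $m_t^1$ exceeds $c'R^{q-1}$.

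Each remaining summand of $y_t^*$ is stochastically at least as large under $Q$ as before reweighting. By (4) and Chernoff's bound, their sum is at most $-c'R^{q-1}$ with probability at most $e^{-c''R^q}$. So, after reducing $c$, $Q(\mathbf y\notin O)\le e^{-cR^q}$.

The left side of (6) is at most $1+M(\theta)Q(\mathbf y\notin O)$, and the expectation on the right is $M(\theta)Q(\mathbf y\in O)$. Finally, $M(\theta)\ge e^{cR^q-CR}$ by Jensen's inequality applied to the remaining summands. This gives I4. ∎

Under these tail conditions, the proposition covers additive effects, effects with unknown positive time-varying loadings, and nonlinear effects. It also covers a random walk observed with transitory noise, once the last innovation is absorbed in $v_T$. Subtracting a constant from $\psi_t$ only changes $b$, so the censoring probability may be arbitrarily close to 1 at every regressor value. Top coding is handled by changing signs.

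## 5. CONCLUSIONS

Under I1–I4, two censored observations per unit determine the whole latent distribution. Its moments can be estimated at a polynomial rate. Under the density bounds A4 and for large $B$, its medians have an exact logarithmic minimax rate.

Several questions remain. The exponent $\gamma$ comes from a compactness argument and is not explicit. The estimator establishes attainable rates, but we have not studied its computation, limiting distribution, or finite-sample behavior. Our assumptions also exclude exponential and heavier tails, and errors whose scale depends on the unobserved effect.

## APPENDIX: PROOFS

### A.1 Proof of Lemma 1

We use the following compactness theorem (Hörmander 1990, thm. 4.1.9). Consider a sequence of subharmonic functions on a domain that is locally uniformly bounded above and does not tend to $-\infty$ locally uniformly. Then a subsequence $U^{(n)}$ converges in $L^1_{\rm loc}$ to a subharmonic function $U$. By the submean inequality, $\limsup U^{(n)}(z_n)\le U(z)$ whenever $z_n\to z$.

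Suppose that the lemma fails for $\varepsilon=1/n$, for every $n\ge2$. Along a subsequence of counterexamples,

$$N^{-1}\log|f_l|\to U_l\quad(l=1,2),\qquad N^{-1}\log|g|\to U_0,\qquad N^{-1}\log|h|\to0$$

in $L^1_{\rm loc}$. The last limit is 0 by (c) and the maximum principle. Failure of the conclusion gives $U_0(0)\ge0$. From (a) and (b),

$$U_l(1/2)\ge1/A,\qquad U_l\le A|u|^q\quad(l=1,2),\qquad U_0\le2A|u|^q.$$

On the open right half-disc $D^+$ we have $U_0\le0$ and, almost everywhere,

$$U_0\le\max(U_1,U_2)+Au^q.\tag{A.1}$$

*First, $U_0=0$ on $D^+$.* Otherwise $U_0<0$ there, by the maximum principle. Then $U_0\le-c$ on a closed arc of $\{|z|=1/2\}\cap D^+$. The harmonic measure of this arc in the half-disc of radius $1/2$ is at least a positive multiple of $u$ near 0, by Hopf's lemma. Thus $U_0\le-cu$ near 0 in $D^+$. The mean of $U_0$ over a disc of small radius $r$ about 0 is then at most $-c'r+2Ar^q<0$. This contradicts $U_0(0)\ge0$.

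*Second, $U_1$ and $U_2$ are harmonic on $D^+$.* Suppose that $U_l$ is not. The zero-counting measures, multiplied by $2\pi/N$, converge weakly to the Laplacians of the limits. So there are $c_0>0$ and concentric discs $D_r\subset D_{2r}\subset D_{4r}$, of the indicated radii and with $\bar D_{4r}\subset D^+$, such that $f_l$ eventually has $k\ge c_0N$ zeros in $D_r$. By the first part, $gh$ has $k'=o(N)$ zeros in $D_{4r}$. Let $P_1$ and $P_2$ be the monic polynomials with these two sets of zeros, counted with multiplicity. Put

$$a=r\exp\Big(-\frac{(2A+1)L}{c_0N}\Big),\qquad S=\{z:|P_1(z)|\le a^k\}\subset D_{2r}.$$

On the boundary of $D_{2r}$, and hence inside it, $|f_l/P_1|\le e^{(A+1)N}r^{-k}$. So $|f_l|\le e^{-AL}$ on $S$, and (d) gives $|gh|\le e^{-L}$ there.

The function $N^{-1}\log|gh/P_2|$ is harmonic on $D_{4r}$. It tends to 0 in $L^1(D_{4r})$, because $k'=o(N)$, and therefore uniformly on $D_{2r}$. Consequently $|P_2|\le e^{-L/2}$ on $S$.

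The function $P_2^k/P_1^{k'}$ is holomorphic outside $S$ and equals 1 at infinity. The maximum principle gives $\max_S|P_2|\ge a^{k'}$. Thus $k'\log(1/a)\ge L/2$. Since $\log(1/a)\le CL/N$, we get $k'\ge cN$, a contradiction.

*Third, one of $U_1,U_2$ vanishes on $D^+$.* By (A.1) and continuity, $\max(U_1,U_2)\ge-Au^q$ throughout $D^+$. By upper semicontinuity, the relatively closed sets $\{U_1\ge0\}$ and $\{U_2\ge0\}$ cover the vertical diameter. One of them, say the first, contains an interval $J$ of that diameter.

Let $\mathrm iy\in J$ and $z=u+\mathrm iy$, with $u>0$ small. On the disc of radius $2u$ about $\mathrm iy$, the function $A(2u)^q-U_1$ is nonnegative and has mean at most $A(2u)^q$. That disc contains the disc of radius $u$ about $z$, on which $U_1$ is harmonic. Hence $A(2u)^q-U_1(z)\le4A(2u)^q$, and so $|U_1(z)|\le Cu^q$.

By Schwarz reflection, the restriction of $U_1$ to $D^+$ extends harmonically across $J$. Because $q>1$, the extension and its gradient vanish on $J$. Therefore $U_1=0$ on $D^+$, which contradicts $U_1(1/2)\ge1/A$. ∎

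### A.2 Proof of Theorem 2

Let $n_{\mathbf x}$ be the number of observations used in Stage 1. Given the regressors, the expectation of $\Delta(\hat H,H)$ is at most $Bb_n^\beta+3^Tn_{\mathbf x}^{-1/2}$. Also, $n_{\mathbf x}\ge nb_n^d/(2B)$ except with probability at most $\exp(-cnb_n^d)$.

Let $\delta$ be $1/n$ plus the distance between the fitted and true survivor functions. Then $\delta\le2\Delta(\hat H,H)+2/n$, so

$$E\delta\le Cn^{-\beta/(2\beta+d)}.\tag{A.2}$$

*Part (a).* For small $\delta$, (7) and Cauchy's estimates on the unit polydisc bound the error in any given moment by $C\delta^\gamma$. For other $\delta$ the same bound holds, because (4) bounds the moments. Jensen's inequality and (A.2) finish the proof.

*Part (b).* Write $F$ and $\hat F$ for the true and fitted distribution functions. We show that, for small $\delta$,

$$\sup_z|\hat F(z)-F(z)|\le C(\log1/\delta)^{-(q+1)/(2q)}.\tag{A.3}$$

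Note that $(q+1)/(2q)=1-1/(2p)$.

Consider first $z\ge0$. The definition of $\Delta$ gives $|\hat F(0)-F(0)|\le\delta$. With (4) and the Cauchy–Schwarz inequality, it also gives $\int_0^\infty|\hat F-F|\le C\delta^{1/2}$. The function $F$ is $B$-Lipschitz and $\hat F$ is monotone. So a discrepancy of size $a$ at $z$ forces one of size at least $a/2$ on an adjacent interval of length $a/(2B)$. This interval either contains 0 or lies in $[0,\infty)$. Thus $a\le C\delta^{1/4}$.

For the censored region, put $Y=\max(-y_t^*,0)$, so that $e^{-sY}=1+e^{sy_t^*}-e^{sy_t}$. Use (7) and (9), reducing $\gamma$ if necessary. The true and fitted transforms of $Y$ differ by at most $2\delta^\gamma$ for $|s|\le R_1=\gamma(\log1/\delta)^{1/q}$. Their $k$th moments therefore differ by at most $2\delta^\gamma k!\,R_1^{-k}$.

Let $Z$ equal $\pm\sqrt Y$, with a fair random sign, when $y_t^*\le0$. Let it be an independent standard normal variable otherwise. Its characteristic function is

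$$E\cos(\xi\sqrt Y)+(e^{-\xi^2/2}-1)P(y_t^*>0).$$

Expand the cosine and use $(2k)!\ge(k!)^2$. The true and fitted characteristic functions differ by at most

$$2\delta^\gamma\big(e^{\xi^2/R_1}-1\big)+\delta\xi^2\le C\xi^2\delta^{\gamma/2}\qquad\text{for }|\xi|\le\omega,$$

where $\omega^2=(\gamma/2)R_1\log(1/\delta)$.

By A4, the true density of $Z$ is at most $B+1$. Esseen's inequality (Feller 1971, sec. XVI.3) bounds the supremum distance between two distribution functions by

$$\frac1\pi\int_{-\omega}^{\omega}\frac{|\varphi_1(\xi)-\varphi_2(\xi)|}{|\xi|}\,d\xi+\frac{24(B+1)}{\pi\omega}$$

when one of them has such a density, where $\varphi_1,\varphi_2$ are the characteristic functions. Here this is at most $C/\omega$. For $a>0$, $F(-a^2)$ equals $P(|Z|\ge a)$ minus the normal contribution, whose true and fitted values differ by at most $\delta$. This proves (A.3).

For small $\delta$, the lower density bound in A4 transfers (A.3) to the median. Both losses are bounded over the class. By (A.2) and Markov's inequality, $\delta\le n^{-\beta/(4\beta+2d)}$ except with polynomially small probability. Part (b) follows. ∎

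### A.3 Proof of Theorem 3

Take $m_t=\eta$, with regressors independent of all other variables and satisfying A3. We use Le Cam's two-point bound. If two distributions of $\mathbf y_i$ are within $1/(2n)$ in total variation, then the maximum risk is at least one quarter of the difference between their parameters. Below, $n$ is large.

*Part (a).* Let the errors have density $\phi_p$. Choose $a=C(\log n)^{1/p}$ so that $TP(v_t>a)\le1/(2n)$. Let $\eta$ have density $\phi_p$ with probability $1-n^{-\alpha}$. Otherwise let it equal $-a$ in the first structure and $-2a$ in the second.

Under the obvious coupling, the observations differ only if some $v_t$ exceeds $a$. The latent means differ by $an^{-\alpha}$. By Young's inequality, $n^{-\alpha}e^{2a|s|}\le\exp(C_\alpha|s|^q)$. Proposition 1 therefore places both structures in $\mathcal M$ for a value of $B$ that does not depend on $n$.

*Part (b).* Let each error equal 0 with probability $1/2$ and have density $\phi_p$ otherwise. Let $\eta$ have density $\phi_p$ with probability $1/4$ and equal $-Z^2$ otherwise. In the two structures, $Z$ has the respective densities

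$$\lambda_0(z)\propto z^2\phi_{2p}(z),\qquad\lambda_1(z)\propto\lambda_0(z)(1+\cos\omega z).$$

Let $\Psi$ be entire with $|\Psi(a)|\le C\exp(C|\mathrm{Im}\,a|^p)$. Shift the contour to $z=u+\mathrm i\tau$, where $|\mathrm{Im}\,z^2|=2|u|\tau$. By (8) for $\phi_{2p}$ and Young's inequality,

$$\Big|\int\lambda_0(z)\Psi(-z^2)e^{\mathrm i\omega z}\,dz\Big|\le C\exp(C\tau^{2p}-\omega\tau).$$

Take $\tau$ to be a small multiple of $\omega^{1/(2p-1)}$. The choice $\Psi=1$ controls the normalizing constant of $\lambda_1$. For large $\omega$ we obtain $\lambda_1\le3\lambda_0$ and

$$\Big|\int(\lambda_1-\lambda_0)(z)\Psi(-z^2)\,dz\Big|\le C\exp\big(-c\,\omega^{2p/(2p-1)}\big).\tag{A.4}$$

By Proposition 1, both structures satisfy I1–I4 uniformly in $\omega$. Their latent marginal densities lie between $\phi_p/8$ and $Ce^{-|z|}$, so A4 also holds uniformly.

Given $\eta=a\le0$, a period with zero error is censored. Hence the conditional probability of any event determined by $\mathbf y$ has the form

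$$\Psi(a)=\int\chi(\mathbf u)\prod_t\phi_p(u_t-a)\,d\mathbf u,\qquad0\le\chi\le1,$$

with $\chi$ not depending on $a$. By (8), this function is entire and satisfies the required bound, uniformly over events. So (A.4) bounds the total variation distance between the observed distributions. That distance is at most $1/(2n)$ when $\omega\ge C(\log n)^{1-1/(2p)}$.

In the first structure, $P(y_t^*<0)\ge1/8+9/16>1/2$. Its median is therefore $-z_0^2$ for a fixed $z_0>0$. Consider the difference between the two latent distribution functions at this point. The continuous part of the error contributes a term controlled by (A.4). The atom of the error contributes

$$\frac34\int_{z_0}^\infty(\lambda_1-\lambda_0)(z)\,dz=-\frac{3\lambda_0(z_0)\sin(\omega z_0)}{4\omega}+o(1/\omega),$$

by integration by parts and the Riemann–Lebesgue lemma.

Choose the smallest $\omega\ge C(\log n)^{1-1/(2p)}$ with $|\sin(\omega z_0)|=1$. The distribution functions then differ by at least $c/\omega$ at $-z_0^2$. Because the densities are bounded, the medians also differ by at least $c/\omega$. The two-point bound completes the proof. ∎

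## REFERENCES

Bonhomme, S., and Robin, J.-M. (2010), "Generalized Non-Parametric Deconvolution With an Application to Earnings Dynamics," *Review of Economic Studies*, 77, 491–533.

Botosaru, I., and Muris, C. (2022), "Identification of Time-Varying Counterfactual Parameters in Nonlinear Panel Models," arXiv:2212.09193.

Chamberlain, G. (1986), "Asymptotic Efficiency in Semi-Parametric Models With Censoring," *Journal of Econometrics*, 32, 189–218.

Chen, S. (2010), "Non-Parametric Identification and Estimation of Truncated Regression Models," *Review of Economic Studies*, 77, 127–153.

Chen, S., Dahl, G. B., and Khan, S. (2005), "Nonparametric Identification and Estimation of a Censored Location-Scale Regression Model," *Journal of the American Statistical Association*, 100, 212–221.

Chen, S., and Khan, S. (2008), "Semiparametric Estimation of Nonstationary Censored Panel Data Models With Time Varying Factor Loads," *Econometric Theory*, 24, 1149–1173.

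Chesher, A., Rosen, A. M., and Zhang, Y. (2026), "The Projection Solution to the Incidental Parameter Problem," arXiv:2607.10043.

D'Haultfœuille, X., and Maurel, A. (2013), "Another Look at the Identification at Infinity of Sample Selection Models," *Econometric Theory*, 29, 213–224.

Feller, W. (1971), *An Introduction to Probability Theory and Its Applications*, Vol. II (2nd ed.), New York: Wiley.

Gassiat, É., Le Corff, S., and Lehéricy, L. (2022), "Deconvolution With Unknown Noise Distribution Is Possible for Multivariate Signals," *The Annals of Statistics*, 50, 303–323.

Gel'fand, I. M., and Shilov, G. E. (1968), *Generalized Functions*, Vol. 2, New York: Academic Press.

Gergün, S., Ostrovskii, I. V., and Ulanovskii, A. (2002), "On the Titchmarsh Convolution Theorem," *Arkiv för Matematik*, 40, 55–71.

Honoré, B. E. (1992), "Trimmed LAD and Least Squares Estimation of Truncated and Censored Regression Models With Fixed Effects," *Econometrica*, 60, 533–565.

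Hörmander, L. (1990), *The Analysis of Linear Partial Differential Operators I* (2nd ed.), Berlin: Springer.

Hu, Y., and Schennach, S. M. (2008), "Instrumental Variable Treatment of Nonclassical Measurement Error Models," *Econometrica*, 76, 195–216.

Khan, S., Ponomareva, M., and Tamer, E. (2016), "Identification of Panel Data Models With Endogenous Censoring," *Journal of Econometrics*, 194, 57–75.

Kotlarski, I. (1967), "On Characterizing the Gamma and the Normal Distribution," *Pacific Journal of Mathematics*, 20, 69–76.

Lewbel, A., and Linton, O. (2002), "Nonparametric Censored and Truncated Regression," *Econometrica*, 70, 765–779.

Ostrovskii, I. V., and Ulanovskii, A. M. (1993), "Classes of Complex-Valued Borel Measures That Are Uniquely Determined by Their Restrictions," *Journal of Soviet Mathematics*, 63, 246–257.

Powell, J. L. (1984), "Least Absolute Deviations Estimation for the Censored Regression Model," *Journal of Econometrics*, 25, 303–325.

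Schennach, S. M., and Hu, Y. (2013), "Nonparametric Identification and Semiparametric Estimation of Classical Measurement Error Models Without Side Information," *Journal of the American Statistical Association*, 108, 177–186.

Van Keilegom, I., and Akritas, M. G. (1999), "Transfer of Tail Information in Censored Regression Models," *The Annals of Statistics*, 27, 1745–1784.
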